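# Sparse Affine Sampling with Random Entries: An Exact Criterion for Ambiguity-Free Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse affine sampling observes a $K$-sparse complex signal through the magnitudes of biased linear measurements, with random entries placed on a prescribed sparsity pattern. We determine exactly which patterns allow every such signal to be recovered, with probability one, in the presence of $K_v$ outliers. The criterion is a Hall-type count, and it also implies stability under bounded noise. For patterns with column weight $d$ and overlap $r\le d/2-1$, it replaces the known sufficient condition $d\ge(2K-1)r+2K_v+3$ by $d\ge 2K+2K_v+1$, which does not involve $r$ and is sharp for $r\ge2$. For $r\le2$, a peeling algorithm comes within $\mathcal O(\sqrt K)$ of the sharp column weight. The criterion also reveals three thresholds in the number of measurements needed for signals of length $N$. For fixed $K$ and no outliers, this number is $\Theta(N)$ for $3\le d\le K+1$, is $\Theta(\sqrt N)$ for $K+2\le d\le2K$, lies between the orders $N^{1/d}$ and $N^{1/(d-2)}$ for $2K+1\le d\le 4K$, and is independent of $N$ for $d\ge4K+1$.

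## I. INTRODUCTION

### A. Overview

Yang, Hong and Wu [1] proposed to acquire a $K$-sparse signal $\mathbf s\in\mathbb C^N$ through

$$\mathbf y=|\boldsymbol\Phi\mathbf s+\mathbf b|^2+\mathbf v, \tag{1}$$

where $\boldsymbol\Phi\in\mathbb C^{M\times N}$ is sparse, $\mathbf b$ is a known bias that removes the global phase ambiguity, and $\mathbf v\in\mathbb R^M$ is noise. Their column supports form a union-free family (UFF): each has $d$ elements, and any two share at most $r$. The nonzero entries of $\boldsymbol\Phi$ and the entries of $\mathbf b$ receive independent random phases. They proved that every $K$-sparse signal can be recovered despite $K_v$ outliers if

$$d\ge(2K-1)r+2K_v+3. \tag{2}$$

Their method locates each nonzero entry as the intersection of circles, obtained from measurements that involve no other nonzero entry. Measurements that involve several nonzero entries also carry information, but they create a new difficulty. The other entries move the centers of the circles, and if the centers become collinear, an entry cannot be told from its mirror image.

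This raises the question studied here: *on which sparsity patterns do random entries give ambiguity-free recovery of all $K$-sparse signals?* In particular, is the factor $r$ in (2) needed, and is a union-free structure needed at all?

### B. Paper Contribution

We answer the question for arbitrary patterns. The results are as follows.

1) *Exact criterion.* We define an integer $\Delta_K$ by counting rows and columns of the pattern. Recovery of all $K$-sparse signals under $K_v$ outliers is possible with probability one if and only if $\Delta_K>2K_v$. The same condition gives Lipschitz stability on bounded sets, with no lower bound on the nonzero signal entries.

2) *UFF patterns.*

   a) For uniqueness, the sharp condition is $d\ge K+2K_v+2$ when $r=1$, and $d\ge2K+2K_v+1$ when $2\le r\le d/2-1$. The overlap stops mattering at $r=2$ because an interfering entry has only two real degrees of freedom, however many measurements it touches.

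   b) A polynomial-time algorithm succeeds when $d\ge Kr+\sqrt{2Kr}+2K_v+1$. This halves the leading term of (2), and is asymptotically optimal for $r=1,2$.

3) *Column weight versus number of measurements.* Optimizing over all patterns, we find transitions at $d-2K_v=K+2$, $2K+1$ and $4K+1$. For example, let $K\ge 2$ and $K_v=0$. At $d=2K$, the least number of measurements is of order $\sqrt{KN}$ for large $N$. One more nonzero entry per column reduces it to $\mathcal O(KN^{1/(2K-1)})$.

### C. Connection to Previous Works

Apart from [1], the closest work is that of Gao, Sun, Wang and Xu [2]. For dense generic matrices, they showed that $4K+1$ measurements determine all $K$-sparse complex signals and that $4N-1$ determine all of $\mathbb C^N$. Recovery from dense Gaussian measurements by $\ell_1$ minimization is studied in [3]. We know of no earlier necessary and sufficient condition on a prescribed zero pattern.

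Our sufficiency proof is a dimension count of the kind used in [2], [4], [5]. For the converse, we construct a nondegenerate ambiguous pair and apply the implicit function theorem. Li [6] used this strategy, with an explicit dense matrix, to show that $4n-5$ Gaussian vectors in $\mathbb C^n$ fail to do phase retrieval with positive probability. The dense, non-sparse, noise-free case of our converse is essentially that result. To handle every pattern, we identify all infinitesimal symmetries of the ambiguity equations and then obtain the matrix from Rado's theorem [7].

For linear measurements with known phase, the corresponding criterion is Hall's condition on sets of at most $2K$ columns [8], and its extremal theory is that of combinatorial batch codes [9]. In that setting, column weight two already permits $N/M\to\infty$ for every fixed $K$. Our extremal bounds adapt the counting of private subsets in [10] and the deletion method of [11]. Our algorithm iterates the counting rule of [1]; peeling was used for sparse phase retrieval in [12].

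### D. Paper Organization and Notation List

Section II fixes the model, and Section III gives the criterion. Section IV treats UFF patterns, and Section V optimizes over all patterns. Section VI evaluates the bounds in two examples, and Section VII concludes. Proofs are in the appendices.

The $m$th row of $\boldsymbol\Phi=[\phi_{m,n}]$ is $\underline{\boldsymbol\phi}_m$. We write $z^*$ for the complex conjugate, $[N]=\{1,\dots,N\}$, and $x^+=\max(x,0)$. The operation $|\cdot|^2$ acts entrywise on vectors. A vector is $K$-sparse if it has at most $K$ nonzero entries, and $K\ge1$ throughout.

## II. PROBLEM STATEMENT AND BASIC ASSUMPTIONS

A *pattern* is a list of column supports $\mathcal C_1,\dots,\mathcal C_N\subseteq[M]$, with $\phi_{m,n}=0$ for $m\notin\mathcal C_n$. The support of row $m$ is $\mathcal A_m=\{n:m\in\mathcal C_n\}$. For a set $\mathcal D$ of columns and a set $\mathcal R$ of rows, put

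$$\mathcal C(\mathcal D)=\bigcup_{n\in\mathcal D}\mathcal C_n,\qquad \mathcal A(\mathcal R)=\bigcup_{m\in\mathcal R}\mathcal A_m .$$

*Assumption 1:* The entries $\phi_{m,n}$, $m\in\mathcal C_n$, and $b_m$, $m\in[M]$, are independent, and one of the following holds.

(a) The $\phi_{m,n}$ are uniform on a circle $|z|=\phi_c>0$ and the $b_m$ are uniform on a circle $|z|=b_c>0$, as in [1].

(b) Each entry has a density that is positive on $\mathbb C$, for example a Gaussian density.

Assumption 1 is in force throughout. In case (a), we rescale $\mathbf s$ and $\mathbf y$ so that $\phi_c=b_c=1$.

Let $F(\mathbf s)=|\boldsymbol\Phi\mathbf s+\mathbf b|^2$. Define $\operatorname{dist}_K$ to be the least number of entries in which $F(\mathbf s)$ and $F(\mathbf s')$ differ, over all distinct $K$-sparse $\mathbf s,\mathbf s'$. As for any code, (1) determines every $K$-sparse $\mathbf s$ under every $K_v$-sparse $\mathbf v$ if and only if $\operatorname{dist}_K>2K_v$.

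We call a pattern *$(K,K_v)$-admissible* if $\operatorname{dist}_K>2K_v$ with probability one. The guarantee is uniform: the signal and the outliers may depend on $\boldsymbol\Phi$ and $\mathbf b$.

## III. AN EXACT CRITERION FOR AMBIGUITY-FREE RECOVERY

### A. Noise-Free and Sparse Noise Cases

Write two signals as $\mathbf s=\mathbf w+\mathbf u$ and $\mathbf s'=\mathbf w-\mathbf u$. Then $F_m(\mathbf s)-F_m(\mathbf s')=4g_m(\mathbf u,\mathbf w)$, where

$$g_m(\mathbf u,\mathbf w)=\operatorname{Re}\big\{(\underline{\boldsymbol\phi}_m\mathbf u)^*(\underline{\boldsymbol\phi}_m\mathbf w+b_m)\big\}. \tag{3}$$

The indices in the two supports fall into three sets:

- $\mathcal P$, where exactly one of the signals is nonzero;
- $\mathcal Q$, where both are nonzero and they differ;
- $\mathcal E$, where both are nonzero and they are equal.

Accordingly, a *type* is a triple $\tau=(\mathcal P,\mathcal Q,\mathcal E)$ of disjoint subsets of $[N]$ such that

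$$\mathcal D\triangleq\mathcal P\cup\mathcal Q\ne\emptyset,\qquad|\mathcal P|+2|\mathcal Q|+2|\mathcal E|\le2K. \tag{4}$$

Only the rows in $\mathcal C(\mathcal D)$ can distinguish a pair of type $\tau$.

For $\mathcal R\subseteq\mathcal C(\mathcal D)$, consider the bipartite graph on $\mathcal R$ and $\mathcal D\cap\mathcal A(\mathcal R)$ that joins $m$ to $n$ when $m\in\mathcal C_n$. Call a connected component *free* if it has no column in $\mathcal P$, and let $c_\tau(\mathcal R)$ be the number of free components. Define

$$f_\tau(\mathcal R)=2|\mathcal P\cap\mathcal A(\mathcal R)|+4|\mathcal Q\cap\mathcal A(\mathcal R)|+2|\mathcal E\cap\mathcal A(\mathcal R)|-2c_\tau(\mathcal R). \tag{5}$$

The first three terms count the real parameters of the pair that the rows in $\mathcal R$ can see. The last term accounts for two symmetries. On the columns of a free component, the substitution

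$$(u_n,w_n)\mapsto(\alpha u_n,\;w_n+i\beta u_n),\qquad\alpha>0,\ \beta\in\mathbb R, \tag{6}$$

preserves all equations $g_m=0$, $m\in\mathcal R$. Finally, set

$$\delta(\tau)=\max_{\mathcal R\subseteq\mathcal C(\mathcal D)}\big(|\mathcal R|-f_\tau(\mathcal R)\big),\qquad\Delta_K=\min_\tau\delta(\tau). \tag{7}$$

The empty set is allowed in the maximum, so $\Delta_K\ge0$.

*Theorem 3.1:* For every pattern, $\operatorname{dist}_K\ge\Delta_K$ with probability one, and $\operatorname{dist}_K=\Delta_K$ with positive probability. Hence a pattern is $(K,K_v)$-admissible if and only if $\Delta_K>2K_v$.

*Proof:* See Appendix A. ∎

For a single column of weight $d$, (7) gives $\Delta_K=(d-2)^+$, which is the three-circle principle of [1]. The following consequences are convenient for larger patterns.

*Corollary 3.2:*

1) Every pattern satisfies
$$\Delta_K\ge\min_{1\le|\mathcal D|\le K+1}\big(|\mathcal C(\mathcal D)|-2|\mathcal D|-2K+2\big).$$

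2) The dense pattern has $\Delta_K=(M-4K)^+$ if $N>K$, and $\Delta_K=(M-4N+2)^+$ if $N\le K$.

3) Every pattern with $N\ge2K$ has $\Delta_K\le(M-4K)^+$.

*Proof:* See Appendix B. ∎

Thus, for $N\ge2K$, no pattern improves on the generic count $4K+1$ of [2], and each outlier costs exactly two more measurements.

The words "with positive probability" in Theorem 3.1 cannot in general be replaced by "with probability one." Vinzant [13] found an open set of systems of 11 vectors that do phase retrieval in $\mathbb C^4$. Choose coordinates in which one of the vectors reads the last entry, and fix that entry to be 1. The other ten give an open set of injective affine systems with $N=K=3$ and $M=10$, although $\Delta_3=0$.

### B. Bounded Noise Case

No further condition on the pattern is needed for stability.

*Theorem 3.3:* With probability one, for every $\rho>0$ there is a finite $L=L(\boldsymbol\Phi,\mathbf b,K,\rho)$ such that

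$$\|\mathbf s-\mathbf s'\|_2\le L\max_{m\notin\mathcal V}|F_m(\mathbf s)-F_m(\mathbf s')|$$

for all $K$-sparse $\mathbf s,\mathbf s'$ of norm at most $\rho$ and all $\mathcal V\subset[M]$ with $|\mathcal V|<\Delta_K$.

*Proof:* See Appendix C. ∎

Suppose that the pattern is $(K,K_v)$-admissible, $\|\mathbf s\|_2\le\rho$, and $|v_m|\le\epsilon$ for all but $K_v$ indices. Then any $K$-sparse estimate of norm at most $\rho$ that fits all but $K_v$ measurements to within $\epsilon$ has error at most $2L\epsilon$. Unlike the bounded-noise guarantee in [1], this allows both kinds of noise at once and arbitrarily small signal entries. The constant $L$, however, is not explicit.

## IV. SIGNAL RECOVERY WITH UFF PATTERNS

A *$(d,r)$-UFF pattern*, with $r\ge1$, is one with $|\mathcal C_n|=d$ for all $n$ and $|\mathcal C_n\cap\mathcal C_{n'}|\le r$ for $n\ne n'$.

### A. Sharp Uniqueness Conditions

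*Theorem 4.1:* A $(d,r)$-UFF pattern satisfies

1) $\Delta_K\ge d-K-1$ if $r=1$;
2) $\Delta_K\ge d-2K$ if $r\le d/2-1$.

*Proof:* See Appendix D. ∎

The matching obstruction is the mirror ambiguity described in Section I. Any two circle centers of a column lie on a line, and each interfering entry can bring up to two more centers onto that line. This failure occurs with probability one.

*Theorem 4.2:* In an arbitrary pattern, let $n,n_1,\dots,n_k$ be distinct columns, where $0\le k\le K-1$. Let $\mathcal X_l\subseteq\mathcal C_n\cap\mathcal C_{n_l}$, $1\le l\le k$, be disjoint sets of size one or two, and suppose that $x\triangleq\sum_l|\mathcal X_l|\le|\mathcal C_n|-2$. Then, with probability one,

$$\operatorname{dist}_K\le|\mathcal C_n|-x-2 .$$

*Proof:* See Appendix E. ∎

Consider DeVore's pattern [14]. Here $d$ is prime, the rows are the points of $\mathbb F_d^2$, and the column supports are the graphs of all polynomials of degree at most $r$. It is a $(d,r)$-UFF pattern. Apply Theorem 4.2 to the zero polynomial, using interfering columns $X-a$ and, when $r\ge2$, $(X-a)(X-a')$. We can take $x=\min(K-1,d-2)$ for $r=1$, and $x=\min(2K-2,d-2)$ for $r\ge2$. Together with Theorems 3.1 and 4.1, this shows that, with probability one,

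$$\operatorname{dist}_K=\begin{cases}(d-K-1)^+,&r=1,\\ (d-2K)^+,&2\le r\le d/2-1.\end{cases} \tag{8}$$

Both parts of Theorem 4.1 are therefore sharp. Within the second range, raising the degree from $2$ to $r$ increases $N$ from $d^3$ to $d^{r+1}$ with no loss in the recoverable sparsity or in the number of correctable outliers.

### B. Efficient Recovery

The counting rule of [1] must detect every support index in one pass. It is enough to detect one index at a time. With random entries, the count (5) limits how many measurements a signal can leave at their bias level, so some support index is always detectable.

**Algorithm 1** Peeling Recovery

**Input:** $\mathbf y,\boldsymbol\Phi,\mathbf b,K,K_v,r$. **Output:** $\hat{\mathbf s}$.

1. Set $\hat{\mathcal T}=\emptyset$.
2. While $|\hat{\mathcal T}|<K$ and some $n\notin\hat{\mathcal T}$ satisfies
$$\sum_{m\in\mathcal C_n\setminus\mathcal C(\hat{\mathcal T})}1\{y_m\ne|b_m|^2\}>(K-|\hat{\mathcal T}|)r+K_v, \tag{9}$$
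add one such $n$ to $\hat{\mathcal T}$.
3. For each $n\in\hat{\mathcal T}$, form the circles $\{z:|\phi_{m,n}z+b_m|^2=y_m\}$ for $m\in\mathcal C_n\setminus\mathcal C(\hat{\mathcal T}\setminus\{n\})$. Among their pairwise intersection points, let $\hat s_n$ be one that lies on the most circles. Set all other entries of $\hat{\mathbf s}$ to zero.

Step 3 is the majority rule of [1]. The algorithm uses $\mathcal O(KNd+Kd^3)$ operations on real numbers.

*Theorem 4.3:* Consider a $(d,r)$-UFF pattern with $d\ge Kr+\sqrt{2Kr}+2K_v+1$. With probability one, Algorithm 1 recovers every $K$-sparse signal under every $K_v$-sparse noise vector.

*Proof:* See Appendix F. ∎

By (8), for $r=1,2$ no decoder can lower this requirement on $d$ by more than $\mathcal O(\sqrt K)$ over the class of UFF patterns.

## V. CONSTRUCTION OF PATTERNS WITH FEW MEASUREMENTS

We now drop the UFF requirement. Let $M^\star$ be the least number of rows in a $(K,K_v)$-admissible pattern with $N$ columns of weight $d$, and put

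$$h=d-2K_v,\qquad t=(h-K-1)^+,\qquad M_0=4K+2K_v .$$

A single column already requires $h\ge3$, which we assume.

*Theorem 5.1:*

1) If $h\le K+1$, then $N\le M^\star\le dN$.

2) If $K+2\le h\le2K$ and $N\ge4td^2$, then
$$\tfrac12\,d\sqrt{N/t}\le M^\star\le4d\sqrt{N/t}.$$

3) If $2K+1\le h\le4K$, then
$$\frac de\Big(\frac NK\Big)^{1/d}\le M^\star\le\Big\lceil M_0\,(2M_0^2N)^{1/(d-2)}\Big\rceil .$$

4) If $h\ge4K+1$, then $M^\star=d$.

In parts 1) and 2), every pattern with fewer rows than the lower bound has $\operatorname{dist}_K\le2K_v$ with probability one.

*Proof:* See Appendix G. ∎

In the first regime, no compression is possible. In the second, $N$ is limited by the number of pairs of rows, so a small-overlap structure like that of [1] is optimal up to an absolute constant, once columns are allowed to form small groups. In the third, this limit disappears. The bounds in part 3) agree up to a constant factor whenever $\log N=\mathcal O(d^2)$.

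In particular, let $K_v=0$, $d=2K+1$ and $2K\le N=e^{o(K)}$. Part 3) and Corollary 3.2 give $M^\star=(4+o(1))K$ as $K\to\infty$. A matrix with about half of its entries equal to zero therefore needs asymptotically no more rows than a dense one.

These lower bounds concern random entries, and exactly tuned entries can evade them. For instance, repeating a row three times with non-collinear biases reveals its linear measurement, as in [2]. The last assertion of Theorem 5.1, under Assumption 1(b), shows that any design beating the bounds in parts 1) and 2) loses uniform recovery under almost every perturbation of its nonzero entries and biases. The resulting ambiguous signals may have large norm.

## VI. NUMERICAL EXAMPLES

The figures in this section are evaluations of the proved bounds, with $K_v=0$.

Several experiments in [1] use $7500$ columns of DeVore's pattern with $d=43$ and $r=2$. Condition (2) covers $K\le10$. Theorem 4.3 gives efficient recovery for $K\le16$, and Theorem 4.1 gives uniqueness for $K\le21$. For the full DeVore pattern, (8) shows that uniqueness fails at $K=22$. The successes reported in [1] at larger $K$ concern randomly drawn signals and are consistent with this.

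Table I illustrates the thresholds. Its second entry uses the more precise inequality of Lemma G.1.

TABLE I. LEAST NUMBER OF MEASUREMENTS FOR $K=50$ AND $N=10^8$.

| Column weight $d$ | 51 | 100 | 101 | 201 |
|---|---|---|---|---|
| $M^\star$ | $\ge10^8$ | $>140{,}000$ | $\le271$ | $201$ |

## VII. CONCLUSION

A finite count on the sparsity pattern decides whether sparse affine sampling with random entries is almost surely ambiguity-free, and how many outliers it corrects. The count gives sharp uniqueness conditions for UFF patterns and locates three thresholds in the column weight. Two questions remain open here: whether efficient recovery is possible near the uniqueness threshold when $r\ge3$, and how the stability constant behaves near that threshold.

## APPENDIX A
## PROOF OF THEOREM 3.1

For a type $\tau$ and $\sigma\in\{-1,0,1\}^{\mathcal P}$, let $\mathcal L_{\tau,\sigma}$ be the real vector space of pairs $(\mathbf u,\mathbf w)$ such that $\mathbf u$ is supported in $\mathcal D$, $\mathbf w$ is supported in $\mathcal D\cup\mathcal E$, and $w_n=\sigma_nu_n$ for $n\in\mathcal P$. The value $\sigma_n=0$ is needed only in Appendix C.

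A *unimodular choice* of row $m$ is a choice of $b_m$ and of $\phi_{m,n}$, $n\in\mathcal A_m$, all of modulus one. We use two lemmas, which are proved after the theorem.

*Lemma A.1:* With probability one, the following holds for all $\tau$, $\sigma$ and $\mathcal R\subseteq\mathcal C(\mathcal D)$. If $(\mathbf u,\mathbf w)\in\mathcal L_{\tau,\sigma}$ and $\mathbf u$ has support exactly $\mathcal D$, then $g_m(\mathbf u,\mathbf w)=0$ for at most $f_\tau(\mathcal R)$ indices $m\in\mathcal R$. In particular, $g_m(\mathbf u,\mathbf w)\ne0$ for at least $\delta(\tau)$ indices.

*Lemma A.2:* Fix $(\mathbf u,\mathbf w)\in\mathcal L_{\tau,\sigma}$ such that $\|\mathbf w\|_1<1$ and the moduli $|u_n|$, $n\in\mathcal D$, are positive and distinct. For $m\in\mathcal C(\mathcal D)$, let $\mathcal G_m$ be the set of differentials at $(\mathbf u,\mathbf w)$ of $g_m:\mathcal L_{\tau,\sigma}\to\mathbb R$, over all unimodular choices of row $m$ with $g_m(\mathbf u,\mathbf w)=0$. Then

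$$\dim\operatorname{span}\bigcup_{m\in\mathcal R}\mathcal G_m\ge f_\tau(\mathcal R)\quad\text{for all }\mathcal R\subseteq\mathcal C(\mathcal D).$$

Any two distinct $K$-sparse signals give a point of some $\mathcal L_{\tau,\sigma}$, with $\sigma_n=\pm1$, at which $\mathbf u$ has support $\mathcal D$. Lemma A.1 therefore gives $\operatorname{dist}_K\ge\Delta_K$ with probability one.

For the converse, we use Rado's theorem [7] in its deficiency form. Let $(\mathcal G_m)_{m\in\mathcal I}$ be a finite family of subsets of a finite-dimensional vector space, and let $\delta\ge0$ be an integer. Suppose that $\bigcup_{m\in\mathcal R}\mathcal G_m$ spans a space of dimension at least $|\mathcal R|-\delta$ for every $\mathcal R\subseteq\mathcal I$. Then there is $\mathcal J\subseteq\mathcal I$ with $|\mathcal I\setminus\mathcal J|\le\delta$ such that one can choose linearly independent vectors, one from each $\mathcal G_m$, $m\in\mathcal J$. (This follows from the case $\delta=0$ by adjoining the same $\delta$ new independent vectors to every set.)

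Choose $\tau$ with $\delta(\tau)=\Delta_K$, and choose signs $\sigma_n=\pm1$ with each sign used at most $\lceil|\mathcal P|/2\rceil$ times. By (4), both $\mathbf w+\mathbf u$ and $\mathbf w-\mathbf u$ are $K$-sparse throughout $\mathcal L_{\tau,\sigma}$. Fix a point as in Lemma A.2. Since $f_\tau(\mathcal R)\ge|\mathcal R|-\Delta_K$, Rado's theorem gives a set $\mathcal J\subseteq\mathcal C(\mathcal D)$ that omits at most $\Delta_K$ rows, together with unimodular choices of the rows in $\mathcal J$, such that

$$(g_m)_{m\in\mathcal J}:\mathcal L_{\tau,\sigma}\to\mathbb R^{\mathcal J}$$

vanishes at the fixed point and has surjective differential there. Give the remaining rows arbitrary unimodular values.

By the implicit function theorem, for every sufficiently close $(\boldsymbol\Phi,\mathbf b)$ with the same pattern, this map has a nearby zero, at which $\mathbf u\ne\mathbf 0$. The corresponding two signals are distinct and $K$-sparse. Their measurements agree on $\mathcal J$ and outside $\mathcal C(\mathcal D)$, so $\operatorname{dist}_K\le\Delta_K$. This neighborhood has positive probability in both cases of Assumption 1. □

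*[Proof of Lemma A.1]:* There are finitely many choices of $\tau$, $\sigma$, $\mathcal R$ and $\mathcal R'\subseteq\mathcal R$ with $|\mathcal R'|>f_\tau(\mathcal R)$. Fix one. We show that, with probability one, no pair as in the statement solves $g_m=0$ for all $m\in\mathcal R'$.

Only the coordinates in $\mathcal A(\mathcal R)$ matter. They range over an open subset of a real space of dimension $f_\tau(\mathcal R)+2c_\tau(\mathcal R)$. Apply (6) to the columns of one free component. For a row $m$ in that component, $\underline{\boldsymbol\phi}_m\mathbf u$ is multiplied by $\alpha$, and $\underline{\boldsymbol\phi}_m\mathbf w$ changes by $i\beta\underline{\boldsymbol\phi}_m\mathbf u$. Hence $g_m$ is multiplied by $\alpha$. The other rows of $\mathcal R$ are unaffected.

We may therefore mark one column $n$ in each free component and require $|u_n|=1$ and $w_n\in\mathbb Ru_n$. The normalized pairs form a semialgebraic set $\mathcal Z$ of dimension $f_\tau(\mathcal R)$.

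Let $\Omega=\prod_m\Omega_m$ be the space of values of $(\boldsymbol\Phi,\mathbf b)$, with one factor per row. Each $\Omega_m$ is a torus in case (a) and a complex vector space in case (b). Fix a point of $\mathcal Z$ and $m\in\mathcal R'$. Since $\mathbf u$ is nonzero on $\mathcal A_m$, some unimodular choice has $\underline{\boldsymbol\phi}_m\mathbf u\ne0$, and then $g_m$ is a nonconstant function of $b_m$ on the unit circle. Thus $g_m$ is a polynomial that does not vanish identically on the connected analytic manifold $\Omega_m$, and its zero set there has codimension at least one.

Different rows use different factors of $\Omega$. Consequently, the semialgebraic subset of $\mathcal Z\times\Omega$ defined by $g_m=0$, $m\in\mathcal R'$, has fibers over $\mathcal Z$ of dimension at most $\dim\Omega-|\mathcal R'|$. The dimension of a semialgebraic set is at most that of the base plus the largest fiber dimension, and projections do not increase dimension [15]. The projection to $\Omega$ therefore has dimension at most

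$$f_\tau(\mathcal R)+\dim\Omega-|\mathcal R'|<\dim\Omega,$$

and so has probability zero. □

*[Proof of Lemma A.2]:* Suppose that $(\dot{\mathbf u},\dot{\mathbf w})\in\mathcal L_{\tau,\sigma}$ is annihilated by every element of $\mathcal G_m$. We claim that there are $\alpha_m,\beta_m\in\mathbb R$ such that

$$\dot u_n=\alpha_mu_n,\qquad\dot w_n=i\beta_mu_n\qquad\text{for all }n\in\mathcal A_m. \tag{10}$$

Take any unimodular $\underline{\boldsymbol\phi}$ supported on $\mathcal A_m$ with $\underline{\boldsymbol\phi}\mathbf u\ne0$. Since $|\underline{\boldsymbol\phi}\mathbf w|<1$, the unit circle centered at $\underline{\boldsymbol\phi}\mathbf w$ meets every line through the origin twice. Hence there are two distinct real numbers $\lambda$ for which $\underline{\boldsymbol\phi}\mathbf w+b=i\lambda\underline{\boldsymbol\phi}\mathbf u$ with $|b|=1$. Both give $g_m=0$. The corresponding differential, applied to $(\dot{\mathbf u},\dot{\mathbf w})$, equals

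$$\lambda\operatorname{Im}\{(\underline{\boldsymbol\phi}\mathbf u)^*\underline{\boldsymbol\phi}\dot{\mathbf u}\}+\operatorname{Im}\{(\underline{\boldsymbol\phi}\mathbf u)^*\underline{\boldsymbol\phi}(i\dot{\mathbf w})\}.$$

This vanishes for both values of $\lambda$. Therefore, for $\mathbf z=\dot{\mathbf u}$ and for $\mathbf z=i\dot{\mathbf w}$, we have $\operatorname{Im}\{(\underline{\boldsymbol\phi}\mathbf u)^*\underline{\boldsymbol\phi}\mathbf z\}=0$. The identity is trivial when $\underline{\boldsymbol\phi}\mathbf u=0$, so it holds on the whole torus. Comparing Fourier coefficients gives

$$u_j^*z_l=z_j^*u_l\quad(j\ne l\text{ in }\mathcal A_m),\qquad\sum_{j\in\mathcal A_m}\operatorname{Im}(u_j^*z_j)=0. \tag{11}$$

Some $u_j$, $j\in\mathcal A_m$, is nonzero, so $u_l=0$ implies $z_l=0$. For $j\in\mathcal A_m\cap\mathcal D$, put $\gamma_j=z_j/u_j$. Then $\gamma_l=\gamma_j^*$ for $j\ne l$, and there are three cases.

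- If there is one such index, the sum in (11) shows that its $\gamma_j$ is real.
- If there are two, $j$ and $l$, the sum is $(|u_j|^2-|u_l|^2)\operatorname{Im}\gamma_j$. The moduli are distinct, so $\gamma_j=\gamma_l\in\mathbb R$.
- If there are at least three, the relations $\gamma_l=\gamma_j^*$ alone force a common real value.

This proves (10).

Now suppose that $(\dot{\mathbf u},\dot{\mathbf w})$ is annihilated by $\mathcal G_m$ for every $m\in\mathcal R$. By (10), it vanishes on $\mathcal E\cap\mathcal A(\mathcal R)$. Rows that share a column of $\mathcal D$ have the same $(\alpha_m,\beta_m)$, so this pair is constant on each component. If the component contains $n\in\mathcal P$, then $\dot w_n=\sigma_n\dot u_n$ gives $i\beta_m=\sigma_n\alpha_m$.

The lemma is applied only with $\sigma_n=\pm1$, and we take this as part of its hypothesis. Then $\alpha_m=\beta_m=0$ on every component that is not free. Hence the coordinates of $(\dot{\mathbf u},\dot{\mathbf w})$ in $\mathcal A(\mathcal R)$ lie in a subspace of dimension at most $2c_\tau(\mathcal R)$, within a space of dimension $f_\tau(\mathcal R)+2c_\tau(\mathcal R)$. The common kernel thus has codimension at least $f_\tau(\mathcal R)$. □

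## APPENDIX B
## PROOF OF COROLLARY 3.2

We first show that, for every type and every $\mathcal R\subseteq\mathcal C(\mathcal D)$,

$$f_\tau(\mathcal R)\le2K+2\min(|\mathcal D|,K+1)-2-2|\mathcal E\setminus\mathcal A(\mathcal R)|, \tag{12}$$

$$f_\tau(\mathcal R)\le4|\mathcal D|-2+2|\mathcal E\cap\mathcal A(\mathcal R)|. \tag{13}$$

Both are immediate for $\mathcal R=\emptyset$. Otherwise, either $\mathcal P\ne\emptyset$ or $c_\tau(\mathcal R)\ge1$, which gives (13). By (4) and integrality, $\lceil|\mathcal P|/2\rceil+|\mathcal Q|+|\mathcal E|\le K$. Hence

$$2|\mathcal P|+4|\mathcal Q|+2|\mathcal E|\le2K+2\lfloor|\mathcal P|/2\rfloor+2|\mathcal Q|\le4K.$$

If $\mathcal P\ne\emptyset$, the middle expression is at most $2K+2|\mathcal D|-2$. If $\mathcal P=\emptyset$, it equals $2K+2|\mathcal D|$, and $c_\tau(\mathcal R)\ge1$. This proves (12).

1) Take $\mathcal R=\mathcal C(\mathcal D)$ in (12), and bound $|\mathcal R|$ below by the number of rows covered by $\min(|\mathcal D|,K+1)$ columns of $\mathcal D$.

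2) In the dense pattern, $f_\tau$ is constant on nonempty sets of rows. If $N>K$, its largest value is $4K$ by (12), attained with $|\mathcal P|=2$ and $|\mathcal Q|=K-1$. If $N\le K$, its largest value is $4N-2$ by (13), attained with $\mathcal Q=[N]$.

3) Take $\tau=(\mathcal P,\emptyset,\emptyset)$ with $|\mathcal P|=2K$. Let $\mathcal R_0$ attain the maximum in (7), and put $\mathcal P'=\mathcal P\setminus\mathcal A(\mathcal R_0)$. If $\mathcal P'=\emptyset$, then $\delta(\tau)\le M-4K$. Otherwise, every $\mathcal R\subseteq\mathcal C(\mathcal P')$ is disjoint from $\mathcal R_0$. Comparing $\mathcal R_0\cup\mathcal R$ with $\mathcal R_0$ gives $|\mathcal R|\le2|\mathcal P'\cap\mathcal A(\mathcal R)|$, so $\delta(\mathcal P',\emptyset,\emptyset)=0$. □

## APPENDIX C
## PROOF OF THEOREM 3.3

Work on the event of Lemma A.1, and suppose that no finite $L$ exists for some $\rho$. There are finitely many choices of $\mathcal V$, $\tau$ and $\sigma$. For one of them, there is a bounded sequence $(\mathbf u^k,\mathbf w^k)\in\mathcal L_{\tau,\sigma}$ such that $\mathbf w^k\pm\mathbf u^k$ are $K$-sparse, $\lambda_k=\|\mathbf u^k\|_2>0$, and

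$$g_m(\mathbf u^k/\lambda_k,\mathbf w^k)\to0\qquad(m\notin\mathcal V).$$

Passing to a subsequence, assume that $\mathbf u^k/\lambda_k\to\hat{\mathbf u}$, $\mathbf w^k\to\mathbf w$ and $\lambda_k\to\lambda$. Then $\|\hat{\mathbf u}\|_2=1$, and $g_m(\hat{\mathbf u},\mathbf w)\ne0$ for fewer than $\Delta_K$ indices.

If $\lambda>0$, the distinct $K$-sparse signals $\mathbf w\pm\lambda\hat{\mathbf u}$ contradict $\operatorname{dist}_K\ge\Delta_K$.

If $\lambda=0$, then $\mathbf w$ vanishes on $\mathcal P$. Let $\mathcal S\subseteq\mathcal D$ be the support of $\hat{\mathbf u}$. The triple

$$\tau'=\big(\mathcal P\cap\mathcal S,\ \mathcal Q\cap\mathcal S,\ \mathcal E\cup(\mathcal Q\setminus\mathcal S)\big)$$

is a type, and $(\hat{\mathbf u},\mathbf w)\in\mathcal L_{\tau',0}$. Lemma A.1 gives at least $\delta(\tau')\ge\Delta_K$ nonzero values of $g_m(\hat{\mathbf u},\mathbf w)$, which is again a contradiction. □

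## APPENDIX D
## PROOF OF THEOREM 4.1

The following lemma, proved at the end of this appendix, is also used in Appendix G.

*Lemma D.1:* Let $t\ge1$ and $d\ge K+t+1$. Suppose that the columns are divided into groups of at most $t$, such that

- any $j\ge1$ columns of one group cover exactly $d+2j-2$ rows;
- the sets of rows covered by two different groups share at most one row.

Then $\Delta_K\ge d-K-t$.

Part 1) of the theorem is trivial if $d\le K+1$. Otherwise, it is the case $t=1$ of the lemma.

For part 2), we may assume $2K<d$. Corrádi's lemma [16] states that $j$ sets of size $a$, any two of which share at most $r$ elements, have a union of size at least

$$\frac{ja^2}{a+(j-1)r}. \tag{14}$$

Thus any $j\le K+1$ columns cover at least

$$d+(j-1)\frac{d(d-r)}{d+(j-1)r}$$

rows. Since $r\le d/2-1$,

$$2\big(d+(j-1)r\big)\le2d+dr\le\tfrac12d^2+d\le d(d-r).$$

The columns therefore cover at least $d+2j-2$ rows, and part 1) of Corollary 3.2 gives $\Delta_K\ge d-2K$. □

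*[Proof of Lemma D.1]:* Fix a type. Suppose first that $\mathcal D$ lies in one group, and put $j=|\mathcal D|$. Let $k$ be the number of columns of $\mathcal E$ outside that group. Remove their rows from $\mathcal C(\mathcal D)$ to obtain $\mathcal R$, so that $|\mathcal R|\ge d+2j-2-k$. By (12) and (13),

$$f_\tau(\mathcal R)\le2K+2j-2-2k,\qquad f_\tau(\mathcal R)\le4j-2+2(t-j).$$

Averaging these bounds gives $f_\tau(\mathcal R)\le K+t+2j-2-k$. Hence $\delta(\tau)\ge d-K-t$.

Otherwise, choose $j=\min(|\mathcal D|,K+1)$ columns of $\mathcal D$ that meet $p\ge2$ groups, with $j_l$ of them in the $l$th group. Since $p\le K+1\le d-1$,

$$|\mathcal C(\mathcal D)|\ge\sum_{l=1}^p\big(d+2j_l-2-(l-1)\big)=2j+\sum_{l=1}^p(d-1-l)\ge2j+2d-5.$$

By (12), $\delta(\tau)\ge2d-2K-3$. This is at least $d-K-t$, because $d-K+t-3\ge2t-2\ge0$. □

## APPENDIX E
## PROOF OF THEOREM 4.2

Put $\mathcal X=\bigcup_l\mathcal X_l$, and choose distinct $m_1,m_2\in\mathcal C_n\setminus\mathcal X$. Let $\mathcal W$ be the real space of vectors $\mathbf z$ supported in $\{n,n_1,\dots,n_k\}$ such that $z_n$ is real, and $z_{n_l}$ is real whenever $|\mathcal X_l|=1$. Its dimension is $x+1$. The $x+2$ homogeneous real-linear equations

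$$\operatorname{Re}\{\phi_{m,n}^*(\underline{\boldsymbol\phi}_m\mathbf z+b_m\zeta)\}=0,\qquad m\in\mathcal X\cup\{m_1,m_2\}, \tag{15}$$

therefore have a nonzero solution $(\mathbf z,\zeta)\in\mathcal W\times\mathbb C$.

We claim that, with probability one, the $x+1$ forms

$$\psi_m(\mathbf z)=\operatorname{Re}\{\phi_{m,n}^*\underline{\boldsymbol\phi}_m\mathbf z\},\qquad m\in\mathcal X\cup\{m_1\},$$

are linearly independent on $\mathcal W$. As row $m$ runs over its unimodular choices, the span of the forms $\psi_m$ contains $z_n$. It also contains $\operatorname{Re}z_{n'}$ and $\operatorname{Im}z_{n'}$ for each $n'\in\mathcal A_m\setminus\{n\}$.

The determinant is multilinear. If it vanished for all unimodular choices, it would vanish for all choices of forms from these spans. However, assigning $z_n$ to $m_1$, and the one or two real coordinates of $z_{n_l}$ to the rows in $\mathcal X_l$, gives a basis of the dual of $\mathcal W$. The determinant is thus a nonzero analytic function on the space $\Omega$ of Appendix A, which proves the claim.

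It follows that $\zeta\ne0$. Let $\mathbf w=\mathbf z/\zeta$, and let $\mathbf u$ have the single nonzero entry $u_n=1/\zeta$. Then $g_m(\mathbf u,\mathbf w)$ is $|\zeta|^{-2}$ times the left side of (15). The distinct $K$-sparse signals $\mathbf w\pm\mathbf u$ have equal measurements on $x+2$ rows of $\mathcal C_n$ and on all rows outside $\mathcal C_n$. □

## APPENDIX F
## PROOF OF THEOREM 4.3

With probability one, the conclusion of Lemma A.1 holds, and no three centers $-b_m/\phi_{m,n}$ of any one column are collinear. Assume both. Let $\mathcal T$ be the support of $\mathbf s$, and put $a=d-Kr-2K_v\ge1+\sqrt{2Kr}$.

Suppose that $\hat{\mathcal T}\subseteq\mathcal T$ and $n\notin\mathcal T$. Each row counted in (9) is either corrupted or lies in $\mathcal C(\mathcal T\setminus\hat{\mathcal T})$. There are at most $K_v+(K-|\hat{\mathcal T}|)r$ such rows in $\mathcal C_n$, so $n$ is not added. By induction, $\hat{\mathcal T}\subseteq\mathcal T$ throughout.

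Suppose that step 2 stops with $\mathcal T'=\mathcal T\setminus\hat{\mathcal T}$ of size $j\ge1$. Each $n\in\mathcal T'$ has at least $d-|\hat{\mathcal T}|r$ rows outside $\mathcal C(\hat{\mathcal T})$ and fails (9). At least $a$ of these rows are therefore uncorrupted and satisfy $y_m=|b_m|^2$. On each of them, $F_m(\mathbf s')=F_m(\mathbf 0)$, where $\mathbf s'$ is the restriction of $\mathbf s$ to $\mathcal T'$.

We have $a^2-2a\ge2Kr-1>2(j-1)r$. By (14), the union of these sets of rows has more than $2j$ elements. This contradicts Lemma A.1 for the type $(\mathcal T',\emptyset,\emptyset)$, for which $f_\tau(\mathcal C(\mathcal T'))=2j$. Hence $\hat{\mathcal T}=\mathcal T$.

Finally, step 3 uses at least $d-(K-1)r\ge2K_v+3$ rows for each $n\in\mathcal T$, so $s_n$ lies on at least $K_v+3$ circles. Any other point lies on at most two uncorrupted circles, since their centers lie on the perpendicular bisector between that point and $s_n$. It thus lies on at most $K_v+2$ circles, and $\hat s_n=s_n$. □

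## APPENDIX G
## PROOF OF THEOREM 5.1

The lower bounds in parts 1) and 2) rest on the following lemma, proved at the end of this appendix.

*Lemma G.1:* Let all columns have weight $d$, and let $3\le h\le2K$. If

$$N>M+t\,\frac{M(M-1)}{d(d-1)}, \tag{16}$$

then $\operatorname{dist}_K\le2K_v$ with probability one.

1) Here $t=0$, so the lower bound is Lemma G.1. For the upper bound, use disjoint supports. Taking $\mathcal R=\mathcal C_n$ for any $n\in\mathcal D$ gives $\delta(\tau)\ge d-2>2K_v$.

2) If $M<\frac12d\sqrt{N/t}$ and $N\ge4td^2$, each term on the right side of (16) is less than $N/2$. This proves the lower bound.

For the upper bound, note that $t\le K-1$ and $d\ge K+t+1\ge2t+2$. Hence $B\triangleq d+2t-2<2d\le\sqrt{N/t}$. By Bertrand's postulate, there is a prime $q$ with $\sqrt{N/t}\le q\le2\sqrt{N/t}$. Use the row set $[B]\times\mathbb F_q$. The $q^2$ blocks

$$\{(l,\alpha l+\beta):l\in[B]\},\qquad\alpha,\beta\in\mathbb F_q,$$

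have size $B$, and any two share at most one row.

Split each block into a core of $d-2$ rows and $t$ disjoint pairs. The core together with one pair forms a column support, so each block gives a group of $t$ columns. Lemma D.1 yields $\Delta_K\ge d-K-t=2K_v+1$. There are $tq^2\ge N$ columns and $Bq\le4d\sqrt{N/t}$ rows, and deleting surplus columns preserves admissibility.

3) If $K+1$ columns have the same support, part 2) of Corollary 3.2, applied to those columns, gives $\Delta_K\le(d-4K)^+\le2K_v$. An admissible pattern therefore has $N\le K\binom Md\le K(eM/d)^d$, which is the lower bound.

Now let $M$ be the stated upper bound. Then $M\ge M_0\ge d$ and $2NM^2(M_0/M)^d\le1$. Draw $2N$ independent uniform $d$-subsets of $[M]$. For $2\le j\le K+1$, call a set of $j$ columns *bad* if it covers at most $a_j=2K+2K_v+2j-2$ rows. We have $a_j\le M_0$ and $a_j-d\le2j-3$.

If $a_j<d$, there are no bad sets of size $j$. Otherwise, the first column of a given set lies in at most $M^{2j-3}$ sets of $a_j$ rows. Each of the other columns lies in a specified such set with probability at most $(M_0/M)^d$. The expected number of bad sets is therefore at most

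$$\sum_{j=2}^{K+1}\frac{(2N)^j}{j!}M^{2j-3}\Big(\frac{M_0}M\Big)^{d(j-1)}\le\frac{2N}M\sum_{j\ge2}\frac1{j!}<N.$$

Take an outcome with fewer than $N$ bad sets, and delete one column from each. At least $N$ columns remain, and they contain no bad set. Since also $d\ge2K+2K_v+1$, part 1) of Corollary 3.2 gives $\Delta_K>2K_v$.

4) The dense pattern with $M=d$ is admissible by part 2) of Corollary 3.2, and $M\ge d$ is necessary. □

*[Proof of Lemma G.1]:* Choose a maximal matching between columns and rows, where $n$ may be matched to any row of $\mathcal C_n$. Let $\mathcal U$ be the set of unmatched columns. By (16),

$$|\mathcal U|>t\binom M2\Big/\binom d2 .$$

By maximality, every row of a column in $\mathcal U$ is matched. The partners of these rows are distinct columns outside $\mathcal U$.

If $t=0$, take any $n\in\mathcal U$ and any $h-2\le K-1$ of its rows. Apply Theorem 4.2 to these singletons and their partners. It gives $\operatorname{dist}_K\le d-h=2K_v$.

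Let $t\ge1$. For a pair $\mathcal X$ of rows, let $\mu(\mathcal X)$ be the number of columns in $\mathcal U$ whose supports contain $\mathcal X$. Then

$$\sum_{n\in\mathcal U}\ \sum_{\mathcal X\subseteq\mathcal C_n,\ |\mathcal X|=2}\frac1{\mu(\mathcal X)}\le\binom M2 .$$

Hence, for some $n\in\mathcal U$, the average of $1/\mu$ over the pairs in $\mathcal C_n$ is less than $1/t$. Since $2t\le d$, averaging over all choices of $t$ disjoint pairs gives disjoint $\mathcal X_1,\dots,\mathcal X_t\subseteq\mathcal C_n$ with $\sum_l1/\mu(\mathcal X_l)<1$.

Order these pairs so that $\mu(\mathcal X_l)$ is nondecreasing. Then $l/\mu(\mathcal X_l)<1$, so $\mu(\mathcal X_l)\ge l+1$. We can therefore choose, one after another, distinct columns $n_l\in\mathcal U\setminus\{n\}$ with $\mathcal X_l\subseteq\mathcal C_{n_l}$.

Add $K-1-t$ further rows of $\mathcal C_n$ as singletons, with their partners in the matching. This gives $K-1$ distinct interfering columns and $x=K-1+t=h-2\le d-2$. Theorem 4.2 again yields $\operatorname{dist}_K\le2K_v$ with probability one. □
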